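# A Curve-Shortening Levenberg-Marquardt Type Method for Centered Gaussian Weighted Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nonmonotone weighted linear complementarity problems (WLCPs), the global theory of Levenberg-Marquardt (LM) methods guarantees only stationary points of a merit function. This paper gives a randomized LM type method that provably solves a class of random WLCPs whose matrices have independent standard Gaussian entries. With high probability such problems are not even of class $P_0$. We assume that the weights lie in a fixed compact subinterval of $(0,\infty)$ and that an approximately centered point satisfying the linear equations is known. An example is $x=s=e$ with weights close to any fixed $\omega\in(0,1)$. In a real-number model, the following hold with probability tending to one. After $O(\log n\log\log n)$ LM steps, the weighted complementarity conditions hold exactly and the linear residual is at most $n^{-1/2+o(1)}$. If polylogarithmically many linear equations are deleted, the same number of steps gives a point from which the two-step LM iteration converges cubically to an exact solution. With all equations kept, the problem has a solution, and restarts find such a point in quasi-polynomial time. The method moves the complementarity hyperbolas by curve shortening flow and takes random steps near the kernel of the Jacobian.

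**Keywords:** Weighted linear complementarity problems; Levenberg-Marquardt method; Average-case complexity; Curve shortening flow; Cubic convergence

## 1 Introduction

Given $P,Q\in\mathbb R^{(n+m)\times n}$, $R\in\mathbb R^{(n+m)\times m}$, $a\in\mathbb R^{n+m}$ and $w\in\mathbb R^n_+$, the weighted linear complementarity problem asks for $z=(x,s,y)$ with

$$\text{(WLCP)}\qquad x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad xs=w,\tag{1.1}$$

where vectors are multiplied componentwise. Potra [12] proposed this model for equilibrium problems such as Fisher markets.

Methods that provably find a solution rely on the structure of the matrices. Interior-point methods cover monotone and sufficient problems [12, 13]. For $w=0$, their dependence on the handicap was recently improved in [9], while the larger class $P_0$ is already NP-hard [7].

Levenberg-Marquardt (LM) methods can be run without such structure. Tang and Zhou [17] gave a quadratically convergent one. The paper [19], which is our starting point, obtained cubic convergence using the two-step iteration of Fan [4]. However, the global theorem in [19] shows only that accumulation points are stationary. Its cubic rate presupposes convergence to a solution at which a local error bound holds. Its experiments, in which the iteration count hardly grows with $n$, use monotone random problems. This leaves open whether an LM type method can be proved to solve a typical WLCP that has no monotonicity.

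We answer this question when $P,Q,R$ have independent standard Gaussian entries. We assume that the weights are bounded above and away from zero, and that a known point satisfying the linear equations is approximately centered (Assumption A). The following statements then hold with probability tending to one as $n\to\infty$.

- After $O(\log n\log\log n)$ LM steps we have $x,s>0$, $xs=w$ and $\|Px+Qs+Ry-a\|=O((\log n)^{24}/\sqrt n)$ (Corollary 3.1).
- If at least $2\lceil(\log n)^4\rceil^4$ of the linear equations are deleted, the same number of steps gives a point from which the two-step LM iteration converges cubically to an exact solution (Theorem 4.1).
- The full problem (1.1) has a solution. Such a point for the full problem is found after $\exp(O((\log n)^{80}))$ independent runs (Theorem 5.1).

No error bound or nonsingularity is assumed. To our knowledge, neither solvability nor a subexponential algorithm was known for this model. The results are asymptotic, and the exponents are not optimized. We use exact real arithmetic. Drawing a Gaussian number counts as one operation, and so does evaluating one fixed function of two variables (the function $f_1$ of Sect. 2) or its first derivatives.

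The closest earlier work is that of Montanari and Subag [11]. They solve random real polynomial systems of moderate degree on the sphere by Hessian descent, when the unknowns outnumber the equations by order $\sqrt{n\log n}$. Their model is different from ours, but we share its use of second-order steps near the kernel of the Jacobian. Orthogonal increments of this kind go back to Subag [15] and Montanari [10]. The link between tangential random motion and curvature flow is known from [14]; see also [6]. Average-case bounds for complementary pivoting, such as [18], count the steps until termination, which need not occur at a solution.

The analysis in [11] uses estimates that hold uniformly over the sphere. We instead extend Gaussian conditioning [1] from matrix-vector products to regularized linear solves (Lemma 3.1). This is what allows a polylogarithmic surplus of unknowns.

Sect. 2 introduces the moving curves and the assumptions. Sect. 3 states the method and proves its global convergence. Sect. 4 proves the cubic rate when some equations are deleted, and Sect. 5 treats the full problem. Sect. 6 concludes.

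## 2 A family of weighted complementarity curves

For vectors of any dimension we write $|v|:=\|v\|/\sqrt n$ and $\langle v,v'\rangle:=v^Tv'/n$. For scalars, $|\cdot|$ is the absolute value. Powers and signs of vectors are taken componentwise, and $e$ is the vector of ones. The orthogonal projector onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. For a matrix $Y$ with no more rows than columns, $\sigma_{\min}(Y):=\min_{\|\psi\|=1}\|Y^T\psi\|$. We fix $B\ge1$, and the positive constants $c,C,c_i,C_i$ depend only on $B$.

Put $p:=(x-s)/\sqrt2$, $q:=(x+s)/\sqrt2$ and $u:=(p,q)\in\mathbb R^{2n}$. The conditions $x_i,s_i\ge0$, $x_is_i=w_i$ become $q_i=\sqrt{p_i^2+2w_i}$. We let this hyperbola evolve by curve shortening flow:

$$\partial_\theta f_\omega=\frac{\partial_p^2f_\omega}{2(1+(\partial_pf_\omega)^2)},\qquad f_\omega(p,0)=\sqrt{p^2+2\omega}.\tag{2.1}$$

**Lemma 2.1** *Problem (2.1) has smooth solutions $f_\omega(p,\theta)=\sqrt\omega f_1(p/\sqrt\omega,\theta/\omega)$ on $\mathbb R\times[0,\infty)$ with the following properties.*

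*(a) $|\partial_pf_\omega|\le1$, and each derivative of positive order in $(p,\theta)$ is bounded on $\mathbb R\times[0,B]$, uniformly in $\omega\in[1/B,B]$.*

*(b) $\partial_\theta f_\omega>0$. In particular, $f_\omega$ is convex in $p$.*

*(c) $f_\omega(0,\theta)\to\infty$ as $\theta\to\infty$.*

*Proof* By scaling we may take $\omega=1$. For a Lipschitz entire graph whose curvature is bounded together with all its derivatives, the flow exists for all time, preserves the gradient bound, and keeps these quantities bounded [3]. This gives (a). The function $\partial_\theta f_1$ is bounded, is positive at $\theta=0$, and solves a linear uniformly parabolic equation with bounded coefficients. The strong maximum principle gives (b). Finally, $\partial_\theta f_1\ge\frac14\partial_p^2f_1$. Thus $f_1$ dominates the solution of this heat equation with initial value $|p|$, which gives (c). $\square$

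For $p\in\mathbb R^n$, let $u(p,\theta):=(p,q)$ with $q_i=f_{w_i}(p_i,\theta)$. We make the following assumption throughout.

**Assumption A** (a) The entries of $P,Q,R$ are independent standard Gaussian variables, and $a=Px^0+Qs^0+Ry^0$. The point $(x^0,s^0,y^0)$ and the weights $w$ are known and deterministic.

(b) Let $u^0=(p^0,q^0)$ correspond to $(x^0,s^0)$. We have $w\in[1/B,B]^n$ and $|p^0|\le B$. Moreover, for a known $T\in[1/B,B]$,

$$|u^0-u(p^0,T)|\le\delta,\tag{2.2}$$

where $\delta>0$ is a sufficiently small constant depending only on $B$.

Condition (2.2) is what we call approximate centering. It says that the pairs $(x_i^0,s_i^0)$ lie, on average, near the curves of one common time $T$.

For $0\le k<n$, let $\mathrm{WLCP}_k$ be problem (1.1) with the last $k$ linear equations deleted. After this deletion, let the columns of $U$ be an orthonormal basis of $(\operatorname{range}R)^\perp$, and define $G$ by $\sqrt n\,Gu=U^T(Px+Qs)$. Then $G\in\mathbb R^{(n-k)\times2n}$ has independent $N(0,1/n)$ entries, and

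$$\min_y\|Px+Qs+Ry-a\|=n\,|G(u-u^0)|.\tag{2.3}$$

We always recover $y$ by least squares. Thus, after $O((n+m)^3)$ operations, $\mathrm{WLCP}_k$ becomes

$$H(p):=G\big(u(p,0)-u^0\big)=0.\tag{2.4}$$

**Remark 2.1** Let $x^0=s^0=e$ and $\omega\in(0,1)$. By Lemma 2.1, there is a unique $T>0$ with $f_\omega(0,T)=\sqrt2$. Hence Assumption A(b) holds for a suitable $B$ whenever $\max_i|w_i-\omega|$ is below a positive constant depending only on $\omega$.

For $k=0$, eliminating $y$ gives $s-s^0=M(x-x^0)$ with $M=-(U^TQ)^{-1}U^TP$. Changing the sign of a column of $P$ changes the sign of that column of $M$. So $M$ has a negative diagonal entry with probability $1-2^{-n}$, in which case it is not monotone, sufficient or $P_0$.

At a point $(p,\theta)$, let $A\in\mathbb R^{2n\times n}$ be the matrix whose $i$-th column is the unit tangent $(1,\partial_pf_{w_i})/\sqrt{1+(\partial_pf_{w_i})^2}$, placed in the coordinates $(p_i,q_i)$. Then $A^TA=I$. Put $Ev:=(0,v)$ and $\kappa_i:=\partial_\theta f_{w_i}(p_i,\theta)$. For $d\in\mathbb R^n$ and $\tau\in\mathbb R$, the operation $\mathrm{Move}(d,\tau)$ is

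$$p_i^+:=p_i+\frac{d_i}{\sqrt{1+(\partial_pf_{w_i})^2}},\qquad\theta^+:=\theta-\tau.$$

**Lemma 2.2** *Suppose that $|d|\le1$, $\|d'\|_\infty\le|d|^2$ and $|\tau'|\le|d|^2$. If $\theta,\theta^+\in[0,B]$, then $\mathrm{Move}(d+d',|d|^2+\tau')$ gives*

$$u^+-u=A(d+d')+E\big(\kappa(d^2-|d|^2e)\big)-\tau'E\kappa+\varrho,\qquad|\varrho|\le C(|d^3|+|d|^3).$$

*Proof* Expand $f_{w_i}$ to second order in $p_i$ and to first order in $\theta$. By (2.1), the quadratic term is $\kappa_i(d_i+d_i')^2$. By Lemma 2.1(a), all terms not displayed are $O(|d_i|^3+|d_i||d|^2+|d|^4)$ in the coordinate $q_i$. $\square$

## 3 A curve-shortening Levenberg-Marquardt type method

Set $L:=\lceil(\log n)^4\rceil$ and $k_*:=L^4$. In this section $k\in\{0,k_*\}$. We put $\eta_0:=k_*/n$ if $k=0$, and $\eta_0:=n^{-5}$ if $k=k_*$.

The method stores a subspace $\mathcal V\subset\mathbb R^{2n}$ on which $G$ has been evaluated, and a subspace $\mathcal Y\subset\mathbb R^{n-k}$ on which $G^T$ has been evaluated. Initially and after every move, it adds $u-u^0$ to $\mathcal V$ and computes the residual $r:=G(u-u^0)$. With the current $A$, define

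$$\mathcal W:=A^T(\mathcal V+G^T\mathcal Y),\qquad X:=\Pi_{\mathcal Y^\perp}GA|_{\mathcal W^\perp}:\ \mathcal W^\perp\to\mathcal Y^\perp.\tag{3.1}$$

For $d\in\mathcal W^\perp$ we have $Ad\perp\mathcal V$ and $GAd=Xd\perp\mathcal Y$. Given $\varphi\in\mathcal Y^\perp$ and $\xi\in\mathcal W^\perp$, the LM step $\mathrm{LM}(\varphi,\xi)$ computes

$$d:=\arg\min_{d\in\mathcal W^\perp}\ \|\varphi+Xd\|^2+\eta^2\|d-\xi\|^2,\qquad\psi:=\varphi+Xd.\tag{3.2}$$

It then adds $Ad$ to $\mathcal V$, adds $\psi$ to $\mathcal Y$, and returns $d$. This costs $O(n^3)$ operations. The optimality condition of (3.2) is

$$X^T\psi=\eta^2(\xi-d).\tag{3.3}$$

By construction, the vectors $Ad$ produced by different LM steps are mutually orthogonal.

**Algorithm CS-LMM:** Choose a small constant $\varepsilon>0$. Set $p:=p^0$, $\theta:=T$ and $J:=1+\lceil\log_2\log_2n\rceil$, and start from $\mathcal V=\{0\}$, $\mathcal Y=\{0\}$.

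**Step 1:** If $\theta\le n^{-5}$, return $p$. Otherwise set

$$\eta:=\eta_0+\varepsilon\theta,\qquad\zeta:=\eta+k/n,\qquad h:=\varepsilon\sqrt\theta,\qquad\alpha:=\sqrt\zeta\,h^2.$$

**Step 2 (curvature step):** Add $r$ to $\mathcal Y$, and set $\gamma:=A^TG^Tr$ and $\gamma':=\kappa\,(E^TG^Tr)$. Let $g_i:=1$ at the $\lfloor n/2\rfloor$ smallest entries of $\gamma'$, $g_i:=-1$ at the $\lfloor n/2\rfloor$ largest, and $g_i:=0$ at the remaining entry, if there is one.

Draw a standard Gaussian $\xi\in\mathcal W^\perp$, and set $\bar d:=\mathrm{LM}(0,\xi)$ and $v:=\bar d/|\bar d|$. With the updated $\mathcal W$, draw a standard Gaussian $\xi''\in\mathcal W^\perp$, and set

$$\xi':=\Pi_{\mathcal W^\perp}(gv)+n^{-1/2}\xi'',\qquad\hat d:=\mathrm{LM}(0,\xi'),\qquad v':=\hat d/|\hat d|.$$

Put $d:=h(v+v')/\sqrt2$ and perform $\mathrm{Move}\big(d-\alpha\operatorname{sign}\gamma,\ h^2+\alpha\operatorname{sign}(e^T\gamma')\big)$.

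**Step 3 (correction steps):** Do the following $J$ times. Set $\varphi:=\Pi_{\mathcal Y^\perp}r$. If $\varphi\ne0$, draw $\xi\sim N(0,|\varphi|^2I)$ in $\mathcal W^\perp$, set $d:=\mathrm{LM}(\varphi,\xi)$, and perform $\mathrm{Move}(d,|d|^2)$.

**Step 4:** Go to Step 1.

The algorithm reports failure if $\theta$ leaves $[0,T]$ or the number of iterations exceeds $12\varepsilon^{-2}\log n$. Hence the number of LM steps and $\dim\mathcal V+\dim\mathcal Y$ are both bounded by an integer $t=O(\log n\log\log n)$. For small $\varepsilon$ and large $n$,

$$t^2\log n=o(L),\qquad L^4/n\le\zeta\le2\varepsilon B\le1/16,\qquad h^2\le\varepsilon\eta\le\varepsilon\zeta.\tag{3.4}$$

**Remark 3.1** If the entries of $d$ behave like independent Gaussian variables, the term $d^2-|d|^2e$ in Lemma 2.2 has mean zero. A step near the kernel of $GA$ then reduces $\theta$ without a systematic increase of the residual. The second solve in Step 2 gives $d^2$ a small bias in the direction $g$, which decreases the residual. Step 3 removes most of the remaining fluctuation.

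We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$ for all large $n$. We use the following known facts.

- **(F1)** W.o.p., $\|G\|\le3$ [20], and $\|G^Tr\|_1\ge c\sqrt n\|r\|$ for all $r$ (Kashin's theorem; see [8]).
- **(F2)** For an $n\times n$ matrix with independent $N(0,1/n)$ entries, w.o.p. the $j$-th smallest singular value lies in $[cj/n,Cj/n]$ for all $L\le j\le n$ ([16], [21, Corollary 1.11]).
- **(F3)** A polynomial $Y$ of degree $j\le3$ in Gaussian variables satisfies $|Y|\le CL^{j/2}(\mathbb EY^2)^{1/2}$ w.o.p. [5, Theorem 6.7].
- **(F4)** In a space of dimension between $n/2$ and $n$, project a fixed Euclidean unit vector onto a uniformly random $N$-dimensional subspace. W.o.p. the squared norm of the projection is at most $C(N+L)/n$, and it is at least $cN/n$ if $N\ge L$ [20].

The *history* consists of the random vectors drawn, the outputs of the LM steps, and the values of $G$ on $\mathcal V$ and of $G^T$ on $\mathcal Y$. It determines

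$$G_0:=G\Pi_{\mathcal V}+\Pi_{\mathcal Y}G\Pi_{\mathcal V^\perp}.$$

By (F1), we need only consider histories with $\|G_0\|\le6$. Let $\Gamma$ be the law of $G_0+\Pi_{\mathcal Y^\perp}G'\Pi_{\mathcal V^\perp}$, where $G'$ is a new matrix with independent $N(0,1/n)$ entries.

**Lemma 3.1** *For such a history, and any event $\mathcal E$ depending on $G$ and on future random numbers,*

$$\mathbb P(\mathcal E\mid\text{history})\le n^{Ct^2}\,\Gamma(\mathcal E)^{1/2}.$$

*In particular, an event that holds w.o.p. under $\Gamma$ holds w.o.p. given the history.*

*Proof* For the $j$-th LM step, put $D_j(G):=\det(I+\eta^{-2}X^TX)$, where $\eta,A,\mathcal W,\mathcal Y$ are frozen at their values in that step. We claim that the conditional law of $G$ has density proportional to $\Lambda:=\prod_jD_j$ with respect to $\Gamma$.

Observing a product of $G$ or $G^T$ with a vector determined by the history preserves this form. In an LM step, $\xi$ has a density $\pi$ determined by the history. By (3.3), the density of $d$ given $G$ and the history is

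$$\pi\big(d+\eta^{-2}X^T(\varphi+Xd)\big)\,D_j(G).$$

Once $d$, $GAd$ and $G^T\psi$ have been observed, $\xi$ is known and the first factor no longer depends on $G$. Bayes' formula proves the claim by induction. By the Cauchy-Schwarz inequality, it remains to show that $\|\Lambda\|_{L^2(\Gamma)}\le n^{Ct^2}\|\Lambda\|_{L^1(\Gamma)}$.

First consider $D=D_j(G')$. A Gaussian matrix has the same singular value law as a bidiagonal matrix with independent scaled $\chi$ entries [2], in which each number $i\le n$ of degrees of freedom occurs at most twice. Expanding the determinant over the matchings of a path, we obtain

$$D\overset{\text{law}}{=}\sum_Sa_S\prod_{l\in S}Y_l,$$

with $a_S\ge0$ and independent $\chi^2$ variables $Y_l$. For an integer $N\ge1$ we have $\|\chi_i^2\|_{L^N}\le i+2N$ and $\exp\mathbb E\log\chi_i^2\ge ie^{-2/i}$. The $L^N$ norm is subadditive and the geometric mean $\exp\mathbb E\log(\cdot)$ is superadditive. Both are multiplicative over independent factors. Therefore

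$$\frac{\|D\|_{L^N}}{\exp\mathbb E\log D}\le\prod_{i\le n}e^{2(2N+2)/i}\le n^{CN}.\tag{3.5}$$

Under $\Gamma$, the matrix $G-G'$ has rank at most $t$, and $\|G\|\le6+\|G'\|$. Interlacing of singular values and $\eta\ge n^{-5}$ give

$$\Theta^{-1}\le\Lambda(G)/\Lambda(G')\le\Theta:=\big(1+n^{10}(6+\|G'\|)^2\big)^{t^2}.$$

The Gaussian tail of $\|G'\|$ gives $\|\Theta\|_{L^4}\le n^{Ct^2}$. By the inequalities of Hölder and Jensen,

$$\|\Lambda(G)\|_{L^2}\le n^{Ct^2}\prod_j\|D_j(G')\|_{L^{4t}},\qquad\mathbb E\Lambda(G)\ge n^{-Ct^2}\prod_j\exp\mathbb E\log D_j(G').$$

Now apply (3.5) with $N=4t$ to each of the at most $t$ factors. The last assertion follows from (3.4). $\square$

Since $A\mathcal W^\perp\subset\mathcal V^\perp$, the matrix $X$ in (3.1) has independent $N(0,1/n)$ entries under $\Gamma$, in any orthonormal bases.

**Lemma 3.2** *Let $\Phi:=\eta^2(X^TX+\eta^2I)^{-1}$. For fixed $\xi$ and $\varphi$, w.o.p. under $\Gamma$,*

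$$c\zeta\|\xi\|^2\le\|\Phi\xi\|^2\le\xi^T\Phi\xi\le C\zeta\|\xi\|^2,\tag{3.6}$$

$$\varphi^T(XX^T+\eta^2I)^{-1}\varphi\le C\|\varphi\|^2/\zeta.\tag{3.7}$$

*Proof* The matrix $X$ arises from a square Gaussian matrix of order $n$ by deleting between $k$ and $k+t$ rows and at most $t$ columns. Let $N(\sigma)$ count the eigenvalues of $X^TX$ that are at most $\sigma^2$, and let $\Pi_\sigma$ be the corresponding spectral projector. By (F2), interlacing and (3.4), w.o.p.

$$N(\sigma)\le Cn(\sigma+\zeta)\quad\text{for all }\sigma>0,\qquad N(\eta)\ge\max\{k,cn\eta\}-3L\ge cn\zeta.\tag{3.8}$$

The law of $X^TX$ is invariant under orthogonal conjugation. So (F4) gives

$$\|\Phi\xi\|^2\ge\tfrac14\|\Pi_\eta\xi\|^2\ge c\zeta\|\xi\|^2,\qquad\xi^T\Phi\xi\le\sum_{j\ge0}4^{1-j}\|\Pi_{2^j\eta}\xi\|^2\le C\zeta\|\xi\|^2.$$

Here (F4) is needed only for the $O(\log n)$ indices with $2^j\eta\le1$. Since $0\preceq\Phi\preceq I$, this proves (3.6).

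If $\eta\ge k/n$, the same upper estimate applied to $XX^T$ bounds the left side of (3.7) by $C\zeta\eta^{-2}\|\varphi\|^2\le4C\|\varphi\|^2/\zeta$. If $\eta<k/n$, then $k=k_*\ge n\zeta/2$. In this case $\varphi^T(XX^T)^{-1}\varphi$ has the law of $n\|\varphi\|^2/\chi_i^2$ with $i\ge k-t$, and (3.7) follows again. $\square$

**Lemma 3.3** *Condition on the history just before the first LM step of a curvature or correction step. Let $\mathcal U\supset\mathcal V+G^T\mathcal Y$ be a subspace of dimension at most $L$ determined by this history. W.o.p. the following hold.*

*(a) In a curvature step, $|d|=h$, $|\bar d|\ge c\sqrt\zeta$ and $|GAd|\le C\eta h$. The number $\beta:=\langle v',\xi'\rangle/|\xi'|$ lies in $[c\sqrt\zeta,C\sqrt\zeta]$.*

*(b) In a correction step, $|d|\le C|\varphi|/\sqrt\zeta$ and $|\psi|\le C\sqrt\eta\,|\varphi|$.*

*(c) In both cases, provided that $|d|^2\le\min\{1,\theta/2\}$,*

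$$u^+-u=Ad+b+\nu+\varrho,\qquad|\nu|\le C|d|^2,\qquad|\varrho|\le C|d|^3,\tag{3.9}$$

$$|\Pi_{\mathcal U}\nu|+|\Pi_{\mathcal Y^+}G\nu|\le CL^{-1/2}\sqrt\zeta\,|d|^2.\tag{3.10}$$

*Here $\mathcal Y^+$ is the space $\mathcal Y$ after the step, and $\nu$ is determined by the history after the step. In a correction step $b=0$, and in a curvature step*

$$b=\beta h^2E(\kappa g)-\alpha A\operatorname{sign}\gamma-\alpha\operatorname{sign}(e^T\gamma')E\kappa.\tag{3.11}$$

*Proof* By Lemma 3.1 we may work under $\Gamma$, where $\|G\|\le9$ w.o.p. The symbols $X,\mathcal V,\mathcal Y,\mathcal W$ refer to the start of the step. We write $o\approx Z$ if $\|o-Z\|\le C\sqrt L$. A standard Gaussian vector $Z\in\mathbb R^n$ satisfies, w.o.p.,

$$\|Z\|_\infty\le\sqrt L,\qquad\big|\|Z\|-\sqrt n\big|\le\sqrt L,\qquad\|Z\|_6\le Cn^{1/6}.$$

Its projection onto a fixed subspace of dimension at most $L$ has norm at most $2\sqrt L$ w.o.p.

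**Part 1: the directions.** Consider the first LM step, with random input $\xi$. Replacing $(X,\xi)$ by $(XO^T,O\xi)$, where $O$ is orthogonal on $\mathcal W^\perp$, rotates its output by $O$. So the output and $\xi$ lie in the span of a uniformly random orthogonal pair $o_1,o_2\in\mathcal W^\perp$ with $|o_i|=1$, where $o_1$ is the normalized output. We may realize this pair by Gram-Schmidt orthogonalization of the projections of independent standard Gaussian vectors $Z_1,Z_2\in\mathbb R^n$. Then $o_1\approx Z_1$ and $o_2\approx Z_2$.

In a correction step, evaluate the objective in (3.2) at the minimizer for $\xi=0$. By (3.7) and $\|\xi\|\le2\|\varphi\|$,

$$\|\psi\|^2+\eta^2\|d-\xi\|^2\le C\eta^2\|\varphi\|^2/\zeta.$$

Since $\eta\le\zeta\le1$, this proves (b).

In a curvature step, $\bar d=\Phi\xi$ and $v=o_1$. By (3.3), the updated space is $\mathcal W'=\mathcal W+\operatorname{span}\{o_1,o_2\}$. The matrix $X'$ of the second solve is the compression of $X$ to the domain $\mathcal W'^\perp$ and to the orthogonal complement of $X\bar d$ in $\mathcal Y^\perp$.

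Given $(\xi,\bar d)$, the law of $X$ is invariant under right multiplication by orthogonal maps that fix $\xi$ and $\bar d$. So the conditional law of $X'^TX'$ is invariant under orthogonal conjugation. By interlacing, $X'$ also satisfies (3.8) w.o.p. These were the only properties used for (3.6), so (3.6) holds for $(X',\xi')$ as well. This gives the bounds on $\beta$. Moreover,

$$\|X\bar d\|^2\le\eta^2\xi^T\Phi\xi\le C\eta^2\|\bar d\|^2,$$

and the same holds for $\hat d$. As $v\perp v'$, (a) follows.

Since $e^Tg=0$, Bernstein's inequality gives $|(gZ_1)^TZ_i|\le C\sqrt{nL}$ for $i=1,2$. Hence $\|\Pi_{\mathcal W'}(gZ_1)\|\le C\sqrt L$, and $o_3:=\xi'/|\xi'|\approx gZ_1$. By the invariance just noted,

$$v'=\beta o_3+\sqrt{1-\beta^2}\,o_4,$$

where $|o_4|=1$ and $o_4$ is conditionally uniform in $\mathcal W'^\perp\cap o_3^\perp$. Thus $o_4\approx Z_3$ for a further independent standard Gaussian vector $Z_3$. We obtain

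$$d/h\approx\big((e+\beta g)Z_1+\sqrt{1-\beta^2}\,Z_3\big)/\sqrt2.\tag{3.12}$$

For fixed $\beta$ and $g_i=\pm1$, the $i$-th entry on the right has variance $1+\beta g_i$.

**Part 2: the second-order term.** In a correction step put $\beta:=0$. In both cases define

$$\nu:=E\big(\kappa(d^2-|d|^2e-\beta|d|^2g)\big).$$

By Part 1, $\|d\|_6\le Cn^{1/6}|d|$. Hence Lemma 2.2 gives (3.9) and (3.11). Squaring (3.12), or $d/|d|\approx Z_1$, gives

$$\big\|\nu-|d|^2E(\kappa\Xi)\big\|\le CL|d|^2,$$

where $\Xi$ is a linear combination, with bounded coefficients, of the six vectors

$$Z_1^2-e,\quad g(Z_1^2-e),\quad g^2(Z_1^2-e),\quad Z_3^2-e,\quad Z_1Z_3,\quad gZ_1Z_3.$$

Let $\Xi_0$ be one of these six vectors. For each vector $a'$ of a fixed Euclidean orthonormal basis of $\mathcal U$, the quadratic polynomial $a'^TE(\kappa\Xi_0)$ has bounded second moment. For $Z\in\{Z_1,Z_2,gZ_1,Z_3\}$, so does the cubic polynomial $n^{-1/2}Z^TA^TE(\kappa\Xi_0)$. Indeed, $A^TE$ is diagonal, so this is a normalized sum of independent odd polynomials.

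Let $\mathcal S$ be the span of the two or four vectors $o_i$. By (F3), $\|\Xi_0\|\le C\sqrt n$, and the approximations of the $o_i$ in Part 1,

$$\|\Pi_{\mathcal U}\nu\|+\|\Pi_{\mathcal S}A^T\nu\|\le CL^{3/2}|d|^2.\tag{3.13}$$

**Part 3: the projection onto $\mathcal Y^+$.** Since $G^T\mathcal Y\subset\mathcal U$, we have $\|\Pi_{\mathcal Y}G\nu\|\le9\|\Pi_{\mathcal U}\nu\|$. The space $\mathcal Y^+$ arises from $\mathcal Y$ by adding at most two orthogonal vectors $\psi\in\mathcal Y^\perp$. By (3.3) and the description of $X'$, each satisfies $X^T\psi\in\mathcal S$.

Split $\nu$ along the mutually orthogonal spaces $\mathcal V$, $A\mathcal W^\perp$ and $\mathcal R:=(\mathcal V+A\mathcal W^\perp)^\perp$. Then

$$|\psi^TG\nu|\le9\|\psi\|\big(\|\Pi_{\mathcal U}\nu\|+\|\Pi_{\mathcal S}A^T\nu\|\big)+|\psi^TG\Pi_{\mathcal R}\nu|.$$

The vectors $\psi$ and $\nu$ are functions of $X$ and of the random vectors drawn. Under $\Gamma$, the Gaussian block $\Pi_{\mathcal Y^\perp}G\Pi_{\mathcal R}$ is independent of these. So the last term is at most $\sqrt{L/n}\,\|\psi\|\|\nu\|\le C\sqrt L\|\psi\||d|^2$ w.o.p.

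Together with (3.13), this bounds the left side of (3.10) by $CL^{3/2}n^{-1/2}|d|^2$. Since $n\zeta\ge L^4$, (3.10) follows. $\square$

**Lemma 3.4** *If (F1) and Lemma 3.3(a) hold and $|p|\le4B$, then the vector (3.11) satisfies $|b|\le C\alpha$ and $\langle r,Gb\rangle\le-c_1\alpha|r|$.*

*Proof* The first bound is immediate. Let $\bar\gamma$ be a median of the entries of $\gamma'$. Then $g^T\gamma'=-\|\gamma'-\bar\gamma e\|_1$, and $\|\gamma'\|_1\le2\|\gamma'-\bar\gamma e\|_1+|e^T\gamma'|$. Hence

$$r^TGb=-\beta h^2\|\gamma'-\bar\gamma e\|_1-\alpha\|\gamma\|_1-\alpha|e^T\gamma'|\le-c\alpha(\|\gamma\|_1+\|\gamma'\|_1).$$

For any $B'>0$, at most $16B^2n/B'^2$ indices have $|p_i|>B'$. By the Cauchy-Schwarz inequality and (F1), their coordinates carry at most half of $\|G^Tr\|_1$ if $B'=B'(B)$ is large. At the other indices $\kappa_i\ge c$, by Lemma 2.1(b) and compactness. The tangent has slope at most one in absolute value. So at these indices $|\gamma_i|+|\gamma_i'|$ is at least $c$ times the norm of the $i$-th coordinate pair of $G^Tr$. Therefore $\|\gamma\|_1+\|\gamma'\|_1\ge c\sqrt n\|r\|=cn|r|$. $\square$

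We now have the following global convergence result.

**Theorem 3.1** *Let Assumption A hold, and let $\varepsilon$ and then $\delta$ be sufficiently small in terms of $B$. There is a constant $K=K(B)$ such that, w.o.p., Algorithm CS-LMM does not fail and every visit to Step 1 satisfies*

$$|r|\le\rho:=K\eta\sqrt\zeta,\qquad\text{where }\eta=\eta_0+\varepsilon\theta,\quad\zeta=\eta+k/n.\tag{3.14}$$

*Proof* By a union bound, we may assume (F1) and the conclusions of Lemma 3.3 at every step. None of the constants obtained so far depends on $\varepsilon$. We will take $K\ge1$ and $\delta\le(\varepsilon/B)^{3/2}/3$. Initially $|r|\le3\delta$, so (3.14) holds.

We show by induction that each iteration preserves (3.14) and decreases $\theta$ by an amount in $[h^2/2,2h^2]$. Since $h^2=\varepsilon^2\theta$, this also excludes failure.

Every move decreases $\theta$ by at least $|d|^2/2$. Summing over the past moves gives

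$$\sum|d|^2\le2T,\qquad\sum\alpha\le C\sqrt\varepsilon.\tag{3.15}$$

The increment of $p$ is the first block of $Ad$ or of $A(d-\alpha\operatorname{sign}\gamma)$, and the vectors $Ad$ are mutually orthogonal. Thus $|p|\le B+\sqrt{2T}+C\sqrt\varepsilon\le4B$, and Lemma 3.4 applies.

Let $r$ be the residual at the start of the iteration. Let $d,b,\nu,\varrho$ belong to the curvature step, and let the index $i$ refer to the $i$-th correction step. Write $r_i,\mathcal Y_i$ for the residual and the space before that correction, and $\varphi_i:=\Pi_{\mathcal Y_i^\perp}r_i$. By (3.9),

$$r_1=r+GAd+G(b+\nu+\varrho),\qquad r_{i+1}=\Pi_{\mathcal Y_i}r_i+\psi_i+G(\nu_i+\varrho_i).\tag{3.16}$$

We have $r,GAd\in\mathcal Y_1$ and $\psi_i\in\mathcal Y_{i+1}$. Therefore

$$|\varphi_1|\le Ch^2\le C\varepsilon\zeta,\qquad|\varphi_{i+1}|\le C|d_i|^2\le C|\varphi_i|^2/\zeta.$$

For small $\varepsilon$ it follows that $|\varphi_{i+1}|\le2^{-2^{i-1}}|\varphi_i|$, and hence

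$$|\varphi_{J+1}|\le Ch^2/n,\qquad\sum_i|d_i|^2\le C\varepsilon h^2,\qquad\sum_i|\psi_i|\le C\sqrt\eta\,h^2\le C\eta h.$$

These bounds successively verify the proviso of Lemma 3.3(c). Since $\alpha\le h^2/4$, they also give the stated decrease of $\theta$.

Now project the identities (3.16) onto $\mathcal Y_1$ and $\mathcal Y_{i+1}$ respectively, and add them. The final residual is

$$r_{J+1}=r+\Pi_{\mathcal Y_1}Gb+Y+Y',\qquad Y:=GAd+\sum_i\psi_i.$$

Here $Y\perp r$ and $|Y|\le C\eta h$. The vector $Y'$ collects $\varphi_{J+1}$ and the projections of the terms $G\nu$, $G\varrho$, $G\nu_i$, $G\varrho_i$. By (3.9), (3.10) and $h\le\sqrt{\varepsilon\zeta}$, for large $n$,

$$|Y'|\le C(L^{-1/2}\alpha+h^3+h^2/n)\le C\sqrt\varepsilon\,\alpha.$$

By Lemma 3.4,

$$|r_{J+1}-Y'|^2\le|r|^2-2c_1\alpha|r|+C_1(\alpha^2+\eta^2h^2).$$

By (3.4), $\alpha\le\rho/K$ and $\eta^2h^2\le\alpha\rho/K$. Fix $K:=\max\{1,2c_1,2C_1/c_1\}$. Then $\rho\ge2c_1\alpha$, so on $0\le|r|\le\rho$ the right side is largest at $|r|=\rho$. There it is at most $\rho^2-c_1\alpha\rho$. For small $\varepsilon$ we obtain

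$$|r_{J+1}|\le\rho-c_1\alpha/2+C\sqrt\varepsilon\,\alpha\le\rho-c_1\alpha/4.$$

On the other hand, $\eta$ and $\zeta$ decrease by at most $2\varepsilon h^2$. So the next value of $\rho$ is at least

$$\rho\,(1-2\varepsilon h^2/\eta)^{3/2}\ge\rho-3\varepsilon K\alpha.$$

Taking $\varepsilon\le c_1/(12K)$ completes the induction. $\square$

**Corollary 3.1** *Under Assumption A, w.o.p. Algorithm CS-LMM with $k=0$ stops after $O(\log n\log\log n)$ LM steps. The point $(x,s,y)$ associated with $u(p,0)$ satisfies*

$$x>0,\quad s>0,\quad xs=w,\quad\|Px+Qs+Ry-a\|\le C(\log n)^{24}/\sqrt n.$$

*Proof* At termination, $\eta\le2\eta_0$ and $|u(p,\theta)-u(p,0)|\le Cn^{-5}$. So (3.14) gives $|H(p)|\le C(k_*/n)^{3/2}$. Now use (2.3). $\square$

## 4 Cubic convergence rate

In this section we consider $\mathrm{WLCP}_k$ with $2k_*\le k<n$. We append $k-k_*$ new rows with independent $N(0,1/n)$ entries to $G$. We run Algorithm CS-LMM on the resulting matrix $\tilde G$, and then discard the extra rows. The next lemma shows that this makes the Jacobian well conditioned.

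**Lemma 4.1** *W.o.p. the output $p$ satisfies $\|H(p)\|\le n^{-4}$ and $\sigma_{\min}(GA)\ge n^{-3/2}$, where $A$ is taken at $(p,0)$.*

*Proof* The first bound follows from (3.14) with $\eta_0=n^{-5}$, as in Corollary 3.1.

Let $\mathcal S$ be spanned by the left singular vectors of $\tilde GA$ whose singular values are below $1/n$. Under the law $\Gamma$ for the final history, $\tilde GA$ differs from a Gaussian $(n-k_*)\times n$ matrix by a matrix of rank at most $t$. By (F2), interlacing and Lemma 3.1, $\dim\mathcal S\le2L$ w.o.p.

Replacing $\tilde G$ by $O\tilde G$ with $O$ orthogonal rotates $r$ and $\mathcal Y$, but does not change the iterates $p$. Hence, given $\tilde G^T\tilde G$ and $p$, the subspace $\mathcal S$ is uniformly distributed.

Let $\mathcal Z$ be the coordinate subspace of the original rows. Its codimension is at least $k_*$. Represent $\mathcal S$ as the range of a Gaussian matrix with at most $2L$ columns. The standard bounds on extreme singular values [20] show that, w.o.p., every Euclidean unit vector of $\mathcal S$ has a projection onto $\mathcal Z^\perp$ of norm at least $c\sqrt{k_*/n}\ge n^{-1/2}$.

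Thus the smallest angle between $\mathcal S$ and $\mathcal Z$ has sine at least $n^{-1/2}$. For $\psi\in\mathcal Z$ with $\|\psi\|=1$ we obtain

$$\|(\tilde GA)^T\psi\|\ge n^{-1}\|\Pi_{\mathcal S^\perp}\psi\|\ge n^{-3/2}.\qquad\square$$

We have $H'(p)=GA\operatorname{diag}\big(\sqrt{1+(\partial_pf_{w_i})^2}\big)$, so

$$\sigma_{\min}(GA)\le\sigma_{\min}(H'(p))\le\sqrt2\,\sigma_{\min}(GA).\tag{4.1}$$

If $\|G\|\le3$, then $H'$ is bounded by $C$ and $C$-Lipschitz on $\mathbb R^n$.

Starting from the output of Algorithm CS-LMM, we apply the two-step iteration of [4, 19] to (2.4). With $J_j:=H'(p_j)$ and $\lambda_j:=\|H(p_j)\|^2$, it reads

$$\begin{aligned}(J_j^TJ_j+\lambda_jI)\bar d_j&=-J_j^TH(p_j),\\(J_j^TJ_j+\lambda_jI)\hat d_j&=-J_j^TH(p_j+\bar d_j),\qquad p_{j+1}:=p_j+\bar d_j+\hat d_j.\end{aligned}\tag{4.2}$$

Here $j$ counts iterations, and the iteration stops if $H(p_j)=0$. We need a quantitative form of its known cubic convergence.

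**Lemma 4.2** *There is $c_0>0$ with the following property. Suppose that $\|G\|\le3$, $0<\sigma\le1$, $\sigma_{\min}(H'(p_0))\ge\sigma$ and $\|H(p_0)\|\le c_0\sigma^2$. Then $\sigma_{\min}(J_j)\ge\sigma/2$ for all $j$, and $p_j$ converges to a zero $p^*$ of $H$, with*

$$\|H(p_{j+1})\|\le C\sigma^{-4}\|H(p_j)\|^3,\qquad\|p_j-p^*\|\le C\sigma^{-1}\|H(p_j)\|.$$

*In particular, $\|p_{j+1}-p^*\|\le C\sigma^{-5}\|p_j-p^*\|^3$. The statement holds for every $0\le k<n$.*

*Proof* Let $\rho_j:=\|H(p_j)\|$, and suppose that $\rho_j\le c_0\sigma^2$ and $\sigma_{\min}(J_j)\ge\sigma/2$. Applied to a residual $\varphi$, either solve in (4.2) returns a step of norm at most $2\|\varphi\|/\sigma$. Its linearized residual has norm at most $4\rho_j^2\|\varphi\|/\sigma^2$. Hence

$$\|\bar d_j\|\le2\rho_j/\sigma,\qquad\|H(p_j+\bar d_j)\|\le C\rho_j^2/\sigma^2,\qquad\|\hat d_j\|\le C\rho_j^2/\sigma^3,$$

and

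$$\rho_{j+1}\le C\rho_j^4/\sigma^4+C(\|\bar d_j\|+\|\hat d_j\|)\|\hat d_j\|\le C\rho_j^3/\sigma^4.$$

For small $c_0$ this gives $\rho_{j+1}\le\rho_j/2$. The total displacement is then at most $C\rho_0/\sigma\le Cc_0\sigma$, so the bound on $\sigma_{\min}$ persists by induction. Summing the remaining steps bounds $\|p_j-p^*\|$. The last estimate follows from $\rho_j\le C\|p_j-p^*\|$. $\square$

**Theorem 4.1** *Let Assumption A hold and $2k_*\le k<n$. W.o.p., Algorithm CS-LMM applied to $\tilde G$ returns, after $O(\log n\log\log n)$ LM steps, a point from which (4.2) converges cubically to a solution of $\mathrm{WLCP}_k$.*

*Proof* By Lemma 4.1 and (4.1), Lemma 4.2 applies with $\sigma=n^{-3/2}$. $\square$

## 5 Exact solution of the full problem

Now let $G\in\mathbb R^{n\times2n}$ belong to the full problem (1.1), and put $k:=2k_*$. Let $G_1$ consist of the first $n-k$ rows of $G$, and $G_2$ of the last $k$ rows.

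A *trial* applies the method of Theorem 4.1 to $G_1$ with new random numbers. It continues (4.2), for at most $k$ iterations, until $\Delta:=u(p,0)-u^0$ satisfies $\|G_1\Delta\|\le n^{-3k}$. The trial is *accepted* if this is achieved and

$$\|G_2\Delta\|\le n^{-3k},\qquad\sigma_{\min}(GA)\ge n^{-k-2}.\tag{5.1}$$

Here $A$ is taken at $(p,0)$ and is thus a function of $\Delta$. The rows $G_2$ are used only in this test, so they are independent of $\Delta$. We first show that the outputs of the trials are widely spread. In this section, distances and balls in $\mathbb R^{2n}$ refer to the norm $|\cdot|$.

**Lemma 5.1** *Let $\varepsilon$ and $\delta$ be sufficiently small. With probability $1-o(1)$ over $G_1$, the conditional law of $\Delta$ dominates a measure $\mu$ of mass at least $1/2$ with the following properties.*

*(a) For $\mu$-almost every $\Delta$,*

$$\|G_1\Delta\|\le n^{-3k},\quad\sigma_{\min}(G_1A)\ge\tfrac13n^{-3/2},\quad|\Delta|\le C_2,\quad\operatorname{dist}(\Delta,\operatorname{range}A)\ge c_2.$$

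*(b) Every ball of radius $c_2$ has $\mu$-measure at most $\exp(-n^{1/3})$.*

*Proof* Call a trial good if all estimates of Sects. 3 and 4 hold, where the space $\mathcal U$ in Lemma 3.3 is chosen to contain the earlier vectors $\nu$. A trial is good w.o.p. By Markov's inequality, with probability $1-o(1)$ over $G_1$ it is good with conditional probability at least $1/2$. Let $\mu$ be the conditional law of $\Delta$ restricted to good trials. The first two bounds in (a) follow from Lemmas 4.1 and 4.2 and from (4.1).

Sum (3.9) over all moves. By (3.10) and (3.15),

$$\Big|\sum\nu\Big|^2\le C\sum|d|^4+o(1)\le C\varepsilon^2,\qquad\sum(|b|+|\varrho|)\le C\sqrt\varepsilon.$$

Setting $\theta=0$ and applying (4.2) change $u$ by $o(1)$. With (2.2), we get

$$\Big|\Delta-\sum Ad\Big|\le C\sqrt\varepsilon.\tag{5.2}$$

Orthogonality and (3.15) now give $|\Delta|\le C_2$.

Every tangent line of the $i$-th hyperbola lies below it and has slope at most one in absolute value. Its Euclidean distance from $(p_i^0,q_i^0)$ is therefore at least $(q_i^0-f_{w_i}(p_i^0,0))_+/\sqrt2$. At least $3n/4$ indices have $|p_i^0|\le2B$, and for these $f_{w_i}(p_i^0,T)-f_{w_i}(p_i^0,0)\ge c$. By (2.2), $\operatorname{dist}(\Delta,\operatorname{range}A)\ge c-\delta$. This proves (a).

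For (b), let $D:=\sum hAv$, summed over the curvature steps that start with $\theta\ge T/2$. There are at most $C\varepsilon^{-2}$ such steps, and $|D|^2=\sum h^2\ge T/4$. By orthogonality, $\langle\sum Ad,D\rangle=|D|^2/\sqrt2$. So in a good trial, (5.2) gives

$$\langle\Delta,D/|D|\rangle\ge\sqrt{T/8}-C\sqrt\varepsilon\ge\sqrt T/3.$$

Fix $G_1$ and the center $\bar\Delta$ of a ball. We may assume $c_2\le1$ and $|\bar\Delta|\le C_2+1$. Given the whole matrix $\tilde G$ and the past, $\langle\bar\Delta,A\bar d\rangle=\langle\bar\Delta,A\Phi\xi\rangle$ is a centered Gaussian variable of variance at most $C/n$. Outside an event of probability $e^{-c\sqrt n}$, it is at most $n^{-1/4}$ in absolute value in all the steps that define $D$.

In a good trial these steps have $|\bar d|\ge c\sqrt\varepsilon$, by Lemma 3.3(a). Hence $\langle\bar\Delta,D/|D|\rangle=o(1)$ and $|\Delta-\bar\Delta|\ge\sqrt T/4$. Decreasing $c_2$ if necessary proves (b). $\square$

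**Lemma 5.2** *Fix $G_1$ and $\mu$ as in Lemma 5.1. With probability $1-o(1)$ over $G_2$, the set of $\Delta$ satisfying (5.1) has $\mu$-measure at least $\exp(-Ck^5)$.*

*Proof* **Part 1: localization.** We use a density increment argument. Among all closed balls $\mathcal B$, with center $\bar\Delta$ and radius $r_0$, choose one that maximizes $\mu(\mathcal B)\exp(-k^5r_0^2)$ up to a factor $2$. Comparison with the ball of radius $C_2$ about the origin gives

$$\mu(\mathcal B)\ge\tfrac14\exp(-C_2^2k^5).\tag{5.3}$$

Let $\bar\mu$ be the restriction of $\mu$ to $\mathcal B$, normalized to mass one. If $|o|=1$ and $0\le\tau\le r_0$, the cap $\{\Delta\in\mathcal B:\langle\Delta-\bar\Delta,o\rangle\ge\tau\}$ lies in a ball of radius $\sqrt{r_0^2-\tau^2}$. For $\tau>r_0$ it is empty. By the choice of $\mathcal B$,

$$\bar\mu\{|\langle\Delta-\bar\Delta,o\rangle|\ge\tau\}\le4\exp(-k^5\tau^2).\tag{5.4}$$

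Put $\bar o:=\bar\Delta/|\bar\Delta|$, or take any $\bar o$ with $|\bar o|=1$ if $\bar\Delta=0$. Write $\Delta':=\Delta-\langle\Delta,\bar o\rangle\bar o$ and $\Omega:=\{\Delta:|\Delta'|\ge c_2/2\}$. By Lemma 5.1(b), (5.3) and (5.4), $\bar\mu(\Omega)=1-o(1)$. Since $\langle\Delta_1',\Delta_2'\rangle=\langle\Delta_1',\Delta_2-\bar\Delta\rangle$, (5.4) also gives

$$(\bar\mu\otimes\bar\mu)\{|\langle\Delta_1',\Delta_2'\rangle|>k^{-5/4}\}\le4\exp(-ck^{5/2}).\tag{5.5}$$

**Part 2: a small residual.** Condition on $G_2\bar o$, whose Euclidean norm is at most $2\sqrt k$ with probability $1-o(1)$. Let $\mathcal E_\Delta$ be the event $\|G_2\Delta\|\le n^{-3k}$. Let $V\ge n^{-4k^2}$ be the volume of the Euclidean ball of radius $n^{-3k}$ in $\mathbb R^k$.

For $\Delta\in\Omega$, the vector $Y_\Delta:=G_2\Delta'/|\Delta'|$ is standard Gaussian and independent of $G_2\bar o$. On $\mathcal E_\Delta$ it has norm at most $C\sqrt k$. Thus the conditional probability of $\mathcal E_\Delta$ is at least $e^{-Ck}V$.

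Take $\Delta_1,\Delta_2\in\Omega$ outside the set in (5.5). The corresponding vectors $Y_1,Y_2$ have correlation $\vartheta=O(k^{-5/4})$. The ratio of their joint density to the product of their densities is

$$(1-\vartheta^2)^{-k/2}\exp\frac{2\vartheta Y_1^TY_2-\vartheta^2(\|Y_1\|^2+\|Y_2\|^2)}{2(1-\vartheta^2)},$$

which is $1+O(k^{-1/4})$ on $\mathcal E_{\Delta_1}\cap\mathcal E_{\Delta_2}$. Hence $S:=\bar\mu\{\Delta\in\Omega:\mathcal E_\Delta\text{ occurs}\}$ has conditional moments

$$\mathbb ES\ge\tfrac12e^{-Ck}V,\qquad\mathbb ES^2\le(1+o(1))(\mathbb ES)^2+4\exp(-ck^{5/2}).$$

The last term is $o((\mathbb ES)^2)$, because $\log n=o(\sqrt k)$. By Chebyshev's inequality, $S\ge\frac14e^{-Ck}V$ with probability $1-o(1)$.

**Part 3: the Jacobian.** We no longer condition on $G_2\bar o$. Since $|\Delta|\ge c_2$, we have $\mathbb P(\mathcal E_\Delta)\le C^kV$.

Let the columns of $N$ be an orthonormal basis of the $k$-dimensional kernel of $G_1A$. The sine of the angle between $\Delta$ and $\operatorname{range}A$ is at least $c_2/C_2$. So, given $G_2\Delta$, the rows of the $k\times k$ matrix $G_2AN$ are independent Gaussian vectors with covariance at least $(c/n)I$.

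If $\sigma_{\min}(G_2AN)\le n^{-k}$, then some row is within Euclidean distance $\sqrt k\,n^{-k}$ of the span of the others. This has conditional probability at most $Ck^{3/2}n^{1/2-k}\le n^{1-k}$. Therefore

$$\mathbb E\,\bar\mu\{\Delta:\mathcal E_\Delta\text{ occurs and }\sigma_{\min}(G_2AN)\le n^{-k}\}\le C^kVn^{1-k}=o(e^{-Ck}V).$$

By Markov's inequality and Part 2, with probability $1-o(1)$ a set of $\bar\mu$-measure at least $\frac18e^{-Ck}V$ satisfies both $\mathcal E_\Delta$ and $\sigma_{\min}(G_2AN)>n^{-k}$.

With respect to $\ker(G_1A)$ and its orthogonal complement, the matrix $GA$ is block triangular. Using $\|G_2\|\le3$, which holds w.o.p., and Lemma 5.1(a), we get $\|(GA)^{-1}\|\le15n^{3/2+k}\le n^{k+2}$ on this set. So (5.1) holds there. Multiplying its measure by (5.3) completes the proof. $\square$

**Theorem 5.1** *Under Assumption A, the following holds with probability $1-o(1)$. Among $\exp(C(\log n)^{80})$ independent trials, each of cost polynomial in $n$, at least one is accepted. From any accepted point, iteration (4.2) for the full system converges cubically to a solution of (1.1) at which $H'$ is nonsingular. In particular, (1.1) is solvable.*

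*Proof* By Lemmas 5.1 and 5.2, with probability $1-o(1)$ over $G$, each trial is accepted with conditional probability at least $\exp(-Ck^5)$. Given $G$, the trials are independent. Hence $n\exp(Ck^5)$ trials contain an accepted one with probability $1-o(1)$, and $k^5=O((\log n)^{80})$.

At an accepted point, $\|H(p)\|\le2n^{-3k}\le c_0n^{-2k-4}$. By (F1), (4.1) and (5.1), Lemma 4.2 applies with $\sigma=n^{-k-2}$. $\square$

## 6 Conclusions

We studied Gaussian WLCPs with weights bounded above and away from zero and with a known, approximately centered point satisfying the linear equations. For these problems an LM type method provably reaches a solution with high probability, and the regularity needed for cubic convergence is proved rather than assumed. With $O(\log n\log\log n)$ linear solves, the method obtains a residual tending to zero for the full problem, or enters the region of cubic convergence when polylogarithmically many equations are deleted.

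For an exact solution of the full problem our bound is only quasi-polynomial, and we do not know whether it can be made polynomial. The proofs do not cover zero weights, for which the curves have a corner, or starting points far from centered. We make no claim about performance at practical dimensions.
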